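\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{mechanism}{Mechanism}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\SC}{\mathrm{SC}}

\begin{document}

\title{Committee Size and Randomness Needed for Optimal Metric Distortion in Weighted-Tournament Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A weighted-tournament rule, or C2 rule, sees only the vote shares in the head-to-head contests between candidates.
With unrestricted randomization the optimal metric distortion of such a rule is $3$, a value that no deterministic single-winner C2 rule attains.
We prove that no bounded number of choices removes this obstacle.
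Let a deterministic C2 rule select $k\ge2$ of the $m$ candidates, charge each voter only the distance to the nearest one, and compare with the best single candidate.
For large enough $m$, every such rule has distortion at least $3+2^{-O(k^2\log k)}$.
In particular, no randomized C2 rule with bounded support has distortion $3$.
For the same nearest-member cost, we give a polynomial-time rule that attains distortion $3$ with $O(\log\log m)$ winners, and a rule with distortion $3+2^{-\Omega(k)}$ using $k$ winners.
The number of winners needed is therefore $(\log\log m)^{\Theta(1)}$ for distortion $3$, and $(\log(1/\varepsilon))^{\Theta(1)}$ for distortion $3+\varepsilon$ over all $m$.
We also show that the optimal distortion, over all $m$, of single-winner C2 rules using at most $r$ fair random bits is $3+2^{-\Theta(r)}$.
None of the proofs uses computer assistance.
\end{abstract}

\section{Introduction}\label{sec:introduction}

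An election is often summarized by a table recording, for each pair of candidates $a,b$, the share $w_{ab}$ of voters who rank $a$ above $b$.
This table is the \emph{weighted tournament}, and a rule that reads nothing else is a \emph{C2 rule}.
The metric model of Anshelevich et al.~\cite{abeps} measures what is lost by this summary.
Preferences come from hidden distances, and the \emph{distortion} of a rule is the largest factor by which the average distance from the voters to its winner can exceed the optimum.

The benchmark in this model is $3$.
It is the best distortion of a deterministic rule that sees full rankings \cite{ghs,kk}.
It is also the best distortion of a randomized C2 rule \cite{gkm}, and maximal lotteries attain it \cite{crww}.
A deterministic C2 rule does strictly worse.
Following the upper bounds of $5$ \cite{abeps} and $2+\sqrt5$ \cite{mw}, Charikar et al.~\cite{crtw} placed its optimal distortion between $3.1128$ and $3.9312$.
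Lin and Wang~\cite{lw} narrowed this interval to $[3.1828,\,1+2\sqrt2]$.

These results leave open how much it takes to get back to $3$.
A maximal lottery can put weight on linearly many candidates.
The known lower bounds, in contrast, defeat one candidate at a time, and they do not exclude that a coin flip between two well-chosen candidates suffices.
When full rankings are available, a lottery over two candidates even has distortion below $3$ \cite{ss}.
We ask whether any bounded number of choices is enough for a C2 rule and, if not, how fast that number must grow.

\subsection{Our Contributions}

We give the rule the most generous way of using $k$ choices.
It selects a \emph{committee} of at most $k$ candidates, each voter is served by the nearest member, and the benchmark remains the best single candidate.
This is the bi-criteria distortion of Banihashem et al.~\cite{bicriteria}.
For $k=1$ it is the usual distortion.
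A lower bound for committees applies to every lottery over $k$ candidates, and even to a shortlist from which an oracle picks the best member.

Our main result is that bounded committees never reach $3$.
For every $k\ge2$ we construct a weighted tournament on at most $2^{2^{O(k^2\log k)}}$ candidates in which every committee of size $k$ has distortion at least $3+2^{-O(k^2\log k)}$ (Section~\ref{sec:lower-bound}).
Hence every randomized C2 rule with optimal distortion has unbounded support.

We also show that very slow growth suffices.
A dominating set of the majority graph gives distortion $3$ with $O(\log m)$ winners, and an approximately dominating set \cite{crw,bct} gives $3+\varepsilon$ with $O(1/\varepsilon^2)$ winners.
Our \emph{Pair-Covering rule} reduces both sizes exponentially (Section~\ref{sec:upper-bound}).
It starts from such a set and repeatedly halves it, paying for each halving with two committee members.
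Together, the two results give the following bounds on the committee size of a deterministic C2 rule.
\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lcc}
\hline
Distortion & Necessary & Sufficient\\
\hline
$3$, with $m$ candidates &
$\Omega\Bigl(\sqrt{\frac{\log\log m}{\log\log\log m}}\Bigr)$ & $O(\log\log m)$\\
$3+\varepsilon$, for all $m$ &
$\Omega\Bigl(\sqrt{\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}}\Bigr)$ & $O(\log(1/\varepsilon))$\\
\hline
\end{tabular}
\end{center}

Finally, we return to a single winner and count random bits.
The optimal distortion of a C2 rule that uses at most $r$ fair bits is $3+2^{-\Theta(r)}$ (Section~\ref{sec:bits}).
Thus $\Theta(\log(1/\varepsilon))$ bits are necessary and sufficient for distortion $3+\varepsilon$.
The lower bound is the new part; the upper bound is the sampling rule of Cai et al.~\cite{cgrw}.
Our results do not narrow the numerical gap for one deterministic winner.

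\subsection{Additional Related Work}

Cai et al.~\cite{cgrw} initiated the study of metric distortion with bounded randomness.
They showed that a uniform choice from a list of constant size can beat $3$ when more than pairwise information is available, and that samples from a maximal lottery approach $3$.
Jia and Peng~\cite{jp} and Seddighin and Seddighin~\cite{ss} strengthened the first result, in the distortion and in the support size respectively.
Peters~\cite{peters} proved that five winners chosen from full rankings have bi-criteria distortion at most $2.7384$.
Our lower bound shows that with pairwise information alone, no constant number of winners even matches $3$.

Our upper bound starts from the cut conditions of Charikar et al.~\cite{crww,crtw}, which Lin and Wang~\cite{lw} expressed through paths.
The resulting covering relation is a threshold version of classical covering \cite{miller} and is close to the weighted covering of Munagala and Wang~\cite{mw}.
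Our lower bounds use the biased metrics of Charikar and Ramakrishnan~\cite{cr}, with three distance values as in \cite{crtw,lw}.
We adjust pairwise frequencies by a block version of McGarvey's construction \cite{mcgarvey}, and we bound the size of the adjustments by random fingerprinting, a standard tool of communication complexity.

Tournaments in which every small set has a common dominator go back to Erd\H{o}s~\cite{erdos}.
Anbalagan et al.~\cite{ahlnvw} obtained digraphs with this property and arbitrarily large girth.
We need both properties together with control of the margins along paths, and for this we use labeled trees.

\section{Preliminaries}\label{sec:preliminaries}

An election has a finite set of voters and a set $C$ of $m$ candidates.
Voter $v$ has a strict ranking $\succ_v$ of $C$, and $\succeq_v$ also allows equality.
The weighted tournament $W=(w_{ab})$ has entries $w_{ab}=\Pr_v[a\succ_v b]$ for $a\ne b$, where $v$ is a uniformly random voter, and $w_{aa}=\frac12$.
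Any distribution over rankings with rational probabilities is the profile of a finite electorate.
We write $z^+=\max\{z,0\}$.

A pseudo-metric $d$ on the voters and candidates is \emph{consistent} with the profile if $d(v,a)\le d(v,b)$ whenever $a\succ_v b$.
The social cost of a nonempty set $S\subseteq C$ is
\[
    \SC(S)=\mathbb E_v\Bigl[\min_{j\in S}d(v,j)\Bigr],
\]
and $\SC(j)=\SC(\{j\})$.
A deterministic C2 rule maps $W$ to a nonempty set $S$.
Its distortion is the least $\alpha$ such that $\SC(S)\le\alpha\min_{i\in C}\SC(i)$ for all profiles and all consistent pseudo-metrics.
A randomized C2 rule maps $W$ to a distribution over single candidates, and its distortion is defined with the expected social cost.

Let $D_{m,k}$ be the optimal distortion of deterministic C2 rules that select at most $k$ of $m$ candidates.
We have $D_{m,k}\ge3$ whenever $k<m$.
To see this, let all contests be tied and let $i$ be a candidate that the rule omits.
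On a line, place $i$ at $0$ and all other candidates at $2$.
Half the voters are at $0$ and share a ranking with $i$ first.
The other half are at $1$ and report the reverse ranking.

\section{Upper Bound for Small Committees}\label{sec:upper-bound}

\subsection{The Pair-Covering Rule}

Fix $\lambda\ge1$.
A \emph{level} is any value that appears as an entry of $W$.

\begin{definition}[Covering]
A candidate $i$ \emph{covers} a nonempty set $S$ at level $h$ if there is a set $I$ with $i\in I\subseteq C\setminus S$ such that
\[
    w_{bi}\le h\quad\text{for all }b\notin I,
    \qquad
    w_{aj}>\lambda h\quad\text{for all }a\in I,\ j\in S.
\]
\end{definition}

It suffices to test $I=\{i\}\cup\{b:w_{bi}>h\}$, so covering can be checked in polynomial time.
A candidate that covers $S$ also covers its nonempty subsets at the same level.
In the notation of Lin and Wang~\cite{lw}, $i$ covers $\{j\}$ at some level exactly when $G_\lambda(j,i)$ has no path from $j$ to $i$.

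Call a list $T$ of candidates \emph{$\lambda$-dominating} if no candidate $z$ has $w_{zt}>\frac{\lambda}{1+\lambda}$ for all $t\in T$.
Lists may contain repetitions.

\begin{mechanism}[Pair-Covering Rule]\label{mech:pair}
The input is $W$ and a $\lambda$-dominating list $T$ of length $2^s$, where $s\ge1$.
Start with $S=\varnothing$ and make two passes.
In the first pass $\mathcal H$ is initially the set of levels below $\frac1{1+\lambda}$, and in the second it is the set of remaining levels.
Each pass starts from the list $T$ and repeats the following round.
\begin{enumerate}
    \item Split the list into consecutive pairs.
    If some pair is not covered at any level in $\mathcal H$, add one such pair to $S$ and end the pass.
    \item Otherwise, let $h(P)$ be the least level in $\mathcal H$ at which the pair $P$ is covered.
    Add to $S$ one pair $P^*$ maximizing $h(P)$.
    \item Replace each pair $P$ by a candidate that covers it at level $h(P)$.
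    Delete all levels below $h(P^*)$ from $\mathcal H$.
\end{enumerate}
After both passes, return $S$.
\end{mechanism}

\begin{theorem}\label{thm:upper}
With suitable choices of $\lambda$ and $T$, the Pair-Covering rule is a deterministic C2 rule with the following guarantees for the nearest-member cost.
\begin{enumerate}
    \item For every $m\ge2$, it selects at most $4\lceil\log_2\log_2(2m)\rceil$ candidates in polynomial time and has distortion at most $3$.
    \item For every $\varepsilon\in(0,1]$, it selects at most $8\log_2(1/\varepsilon)+O(1)$ candidates and has distortion at most $3+\varepsilon$, regardless of $m$.
    It runs in polynomial time for fixed $\varepsilon$.
\end{enumerate}
\end{theorem}

\subsection{Cuts and Chains of Coverings}

The first lemma is the standard cut estimate \cite{crww,crtw}, stated here for committees.

\begin{lemma}\label{lem:cuts}
Fix a consistent pseudo-metric and a candidate $i$.
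Let $I_t=\{a\in C:d(a,i)\le t\}$ and $\beta(t)=\max_{b\notin I_t}w_{bi}$, with $\beta(t)=0$ if $I_t=C$.
For nonempty $S$, let $t_S=\min_{j\in S}d(j,i)$.
Then
\[
    \SC(S)-\SC(i)\le\int_0^{t_S}\min_{a\in I_t,\,j\in S}w_{aj}\,dt,
    \qquad
    \int_0^\infty\beta(t)\,dt\le2\,\SC(i).
\]
Consequently, if $i$ does not cover $S$ at any level, then $\SC(S)\le(1+2\lambda)\SC(i)$.
\end{lemma}

\begin{proof}
Let $A_v$ be the minimum of $d(a,i)$ over all $a$ such that $j\succeq_v a$ for some $j\in S$.
Consistency and the triangle inequality give $\min_{j\in S}d(v,j)\le d(v,i)+A_v$.
We have $A_v\le t_S$, and $A_v>t$ implies that $v$ ranks all of $I_t$ above all of $S$.
Integrating $\Pr_v[A_v>t]$ proves the first inequality.

If $b\notin I_t$ and $b\succ_v i$, then $t<d(b,i)\le2d(v,i)$.
Thus $\beta(t)\le\Pr_v[2d(v,i)>t]$, which gives the second inequality.

For $0\le t<t_S$ we have $i\in I_t\subseteq C\setminus S$.
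If $i$ does not cover $S$ at level $\beta(t)$, the first integrand is at most $\lambda\beta(t)$.
The last claim follows.
\end{proof}

Coverings can be composed when their levels are in the right order.

\begin{lemma}\label{lem:chain}
Suppose that $z_e$ covers $\{z_{e-1}\}$ at level $h_e$ for $e=1,\ldots,s$, where $h_1\le\cdots\le h_s$.
If $h_1\ge\frac1{1+\lambda}$ or $h_s<\frac1{1+\lambda}$, then $w_{z_sz_0}>\frac{\lambda}{1+\lambda}$.
\end{lemma}

\begin{proof}
Let $I^e$ be a set witnessing the $e$th covering.
For $e\ge2$, every $a\in I^e$ has $w_{a z_{e-1}}>\lambda h_e\ge h_{e-1}$ and hence lies in $I^{e-1}$.
Therefore $I^s\subseteq I^1$.
Since $z_s\in I^1$, we get $w_{z_sz_0}>\lambda h_1$, which settles the first case.
Since $z_0\notin I^s$, we get $w_{z_sz_0}=1-w_{z_0z_s}\ge1-h_s$, which settles the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first show that each pass ends in step~1 of one of its first $s$ rounds.
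Otherwise, after $s$ full rounds the list is a single candidate $z$.
Every $t\in T$ is joined to $z$ by a chain of $s$ coverings.
The deletions in step~3 make their levels nondecreasing, and all these levels lie on the same side of $\frac1{1+\lambda}$.
Lemma~\ref{lem:chain} gives $w_{zt}>\frac\lambda{1+\lambda}$ for all $t\in T$, contrary to the choice of $T$.
Thus $|S|\le4s$.

When a level is deleted, the pair $P^*$ just added to $S$ is not covered at that level.
The pair that ends a pass is not covered at any level that remains.
Hence $S$ is not covered at any level, and Lemma~\ref{lem:cuts} gives distortion at most $1+2\lambda$.

For part~1, take $\lambda=1$.
Any set of candidates contains one that beats or ties at least half of the others.
Put it in $T$, discard it together with those it beats or ties, and repeat.
This gives a $1$-dominating list of length at most $\log_2(2m)$.
Pad it to length $2^s$, where $s=\lceil\log_2\log_2(2m)\rceil$.

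For part~2, take $\lambda=1+\varepsilon/2$, so that $\frac\lambda{1+\lambda}\ge\frac12+\frac\varepsilon{10}$.
For every $\delta\in(0,\frac12)$, every election has a set $T$ of $O(\delta^{-2})$ candidates such that each $z\notin T$ has $w_{zt}\le\frac12+\delta$ for some $t\in T$ (\cite[Theorem~1]{crw}; see also \cite{bct}).
This property depends only on $W$, so exhaustive search finds such a set.
Taking $\delta=\varepsilon/10$ gives $s=2\log_2(1/\varepsilon)+O(1)$.
\end{proof}

\section{Lower Bound}\label{sec:lower-bound}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c$ such that, for every $k\ge2$ and every $m\ge2^{2^{ck^2\log k}}$,
\[
    D_{m,k}\ge3+2^{-ck^2\log k}.
\]
\end{theorem}

\begin{corollary}\label{cor:support}
For the same $k$ and $m$, the same lower bound holds for randomized C2 rules whose support always has size at most $k$.
It also holds for deterministic single-winner rules that see $W$ and one of $k$ possible messages from an adviser who knows the rankings and the metric.
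\end{corollary}

\begin{proof}
The possible winners on input $W$ form a set $S$ of size at most $k$, and $\SC(j)\ge\SC(S)$ for every $j\in S$.
\end{proof}

\subsection{Lower-Bound Framework}

We use the biased metrics of \cite{cr}.
Given a profile and $x\in\mathbb R_{\ge0}^C$ with $x_i=0$, set
\begin{equation}\label{eq:biased}
    B_v=\max_{a\succeq_v b}(x_a-x_b),
    \qquad
    d(v,a)=\frac{B_v}2+\min_{b:\,a\succeq_v b}x_b .
\end{equation}
These distances agree with the rankings, and $d(v,i)=B_v/2$.
They satisfy
\[
    \max\{B_v/2,\ x_a-B_v/2\}\le d(v,a)\le x_a+B_v/2 .
\]
It follows that $d(v,a)\le d(v,b)+d(v',b)+d(v',a)$ for all $v,v',a,b$.
Hence shortest paths extend them to a consistent pseudo-metric.

Our tournaments have the form $w_{ab}=\frac12+\gamma U_{ab}$, where $U$ is a skew-symmetric integer matrix with entries in $[-H,H]$ for an integer $H\ge1$.
The following quantity determines how large $\gamma$ can be.
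A \emph{rectangle} is the indicator matrix of a set $X\times Y\subseteq C\times C$.

\begin{definition}[Rectangle weight]
The matrix $U$ has \emph{rectangle weight at most $\Gamma$} if, for every rational-valued $\Phi:\{-H,\ldots,H\}\to[\frac14,3H]$, the matrix $(\Phi(U_{ab}))_{a,b}$ is a combination of rectangles whose coefficients are nonnegative, rational, and sum to at most $\Gamma$.
\end{definition}

Single entries are rectangles, so $\Gamma=3Hm^2$ always works.
This is enough to prove distortion above $3$.
Section~\ref{subsec:rectangles} gives the better estimate needed for the stated gap.

\begin{lemma}\label{lem:realization}
Let $U$ have rectangle weight at most $\Gamma$, a positive integer.
Set $\gamma=1/(1000H^2\Gamma)$ and $w_{ab}=\frac12+\gamma U_{ab}$, and fix $i\in C$.
\begin{enumerate}
\item Let $C=\{i\}\sqcup K\sqcup J$ and $\varnothing\ne S\subseteq J$.
Suppose that integers $0\le\theta\le u\le H$ and $0\le\tau\le H$ satisfy
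\begin{align}
    &U_{ij}=u,\qquad U_{aj}\ge\theta,\qquad U_{bi}\le\tau,\label{eq:margins}\\
    &U_{ba}+U_{ai}+U_{ib}\le H\label{eq:triangle}
\end{align}
for all $j\in S$, $a\in K$, and $b\in J$.
Then some profile inducing $W$ has a consistent pseudo-metric with $0<\SC(i)\le1$ and
\[
    \SC(S)-3\,\SC(i)\ge\gamma\bigl(u+\theta-H-\tau-\tfrac12\bigr).
\]
\item Some profile inducing $W$ has a consistent pseudo-metric with $0<\SC(i)\le1$ and
\[
    \SC(j)-3\,\SC(i)=\gamma\Bigl(U_{ij}-\max_{b\ne i}U_{bi}\Bigr)
    \qquad\text{for all }j\ne i.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with part~1.
We first build a distribution with the desired costs and then correct its pairwise frequencies.
A list of sets will denote a random ranking that lists them from best to worst, with a uniformly random order inside each set.

\smallskip\noindent\emph{The initial distribution.}
Let $H'=H+\frac14$ and draw $t$ uniformly from $[-\frac1{2\gamma},\frac1{2\gamma}]$, so that $\Pr[t<z]=\frac12+\gamma z$ for $z$ in this interval.
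If $t>H'$, use the ranking $(i,K,J)$ and call the voter \emph{sorted}.
If $t\le H'$, let $P_t=\{a\ne i:U_{ai}>t\}$ and use
\[
    (J\cap P_t,\ K\cap P_t,\ i,\ J\setminus P_t,\ K\setminus P_t).
\]
There is one exception: when $-u\le t<H+\theta-u$, move $S$ from the fourth block to a new block at the end.
Voters with $t<-H'$ have the ranking $(J,K,i)$, and we call them \emph{reversed}.
The sorted and reversed voters each have mass $\frac12-\gamma H'>0.49$.

Write the resulting frequencies as $\frac12+\gamma G_{ab}$.
The sorted and reversed voters cancel, so $|G_{ab}|\le H'$.
A candidate $a$ precedes $i$ exactly when $t<U_{ai}$, so $G_{ai}=U_{ai}$.
For $a\in K$, $b\in J\setminus S$, and $j\in S$, reading off the rankings gives
\[
    G_{ab}=-H'+(U_{ai}-U_{bi})^+,
    \qquad
    G_{aj}=-H'+\max\{U_{ai}+u,\ H+\theta\}.
\]
By \eqref{eq:margins} and \eqref{eq:triangle},
\begin{align*}
    U_{ab}-G_{ab}&=\tfrac14+\min\{H-U_{ba}-U_{ai}-U_{ib},\ H-U_{ba}\}\ge\tfrac14,\\
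    U_{aj}-G_{aj}&=\tfrac14+\min\{H-U_{ja}-U_{ai}-U_{ij},\ U_{aj}-\theta\}\ge\tfrac14 .
\end{align*}
Thus the support for $K$ over $J$ only needs to be increased.

\smallskip\noindent\emph{Correcting the frequencies.}
Define $F=U-G$ on $K\times J$, and $F=\frac14+(U-G)^+$ on $K\times K$ and $J\times J$.
Set all other entries to zero.
Then $F-F^{\mathsf T}=U-G$, and the nonzero entries of $F$ lie in $[\frac14,3H]$.

Split each of $K$, $S$, and $J\setminus S$ according to the value of $U_{ai}$.
This gives at most $9H$ groups.
On each ordered pair of groups $G$ is a rational constant, so $F_{ab}$ is a function of $U_{ab}$ there.
Hence $F$ is a nonnegative rational combination of rectangles, with total weight at most $81H^2\Gamma$, each contained in $K\times J$, $K\times K$, or $J\times J$.
For each rectangle $X\times Y$ with coefficient $\alpha$, we must add $\gamma\alpha$ to the frequency of $a\succ b$, and subtract it from that of $b\succ a$, for all $(a,b)\in X\times Y$.

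If $X\subseteq K$ and $Y\subseteq J$, take mass $2\gamma\alpha$ of unused reversed voters and divide it equally between
\[
    (J\setminus Y,\ X,\ Y,\ K\setminus X,\ i)
    \qquad\text{and}\qquad
    (Y,\ J\setminus Y,\ K\setminus X,\ X,\ i).
\]
This makes the required change and no other.

Now let $X$ and $Y$ both lie in $K$, or both in $J$.
If they are disjoint, let $Z$ be the rest of that block.
Take mass $2\gamma\alpha$ of unused sorted voters, and order the block as $(X,Y,Z)$ for half of them and as $(Z,X,Y)$ for the other half.
Again only the required frequencies change.
If $X$ and $Y$ intersect, the contributions inside $X\cap Y$ cancel, and we apply this step to $(X\setminus Y)\times Y$ and to $(X\cap Y)\times(Y\setminus X)$.

The corrections use mass at most $4\gamma\cdot81H^2\Gamma<0.49$, which is available.
The final distribution is rational and induces $W$.

\smallskip\noindent\emph{The costs.}
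Use \eqref{eq:biased} with $x_i=0$, $x=1$ on $K$, and $x=2$ on $J$.
Sorted voters have $B_v=0$, also after the corrections.
A voter has $B_v=2$ only if some member of $J$ precedes $i$, which requires $t<\tau$.
Therefore
\[
    0<2\,\SC(i)\le\bigl(\tfrac12+\gamma H'\bigr)+\bigl(\tfrac12+\gamma\tau\bigr)\le2 .
\]
The difference $\min_{j\in S}d(v,j)-d(v,i)$ is nonnegative.
It is at least $1$ when $i$ precedes all of $S$, which happens with probability $\frac12+\gamma u$.
It is $2$ when all of $K\cup\{i\}$ precedes all of $S$.
This holds for the sorted voters and for those in the exceptional interval, whose total mass is $\frac12-\gamma H'+\gamma(H+\theta)$.
Hence
\[
    \SC(S)-\SC(i)\ge1+\gamma\bigl(u+\theta-\tfrac14\bigr).
\]
Subtracting the bound on $2\,\SC(i)$ proves part~1.

For part~2, use the same distribution and corrections with $K=S=\varnothing$ and no exceptional interval, and set $x=1$ on $J=C\setminus\{i\}$.
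Then $2\,\SC(i)$ is the probability that $i$ is not first, which is $\frac12+\gamma\max_{b\ne i}U_{bi}$.
Also $\SC(j)-\SC(i)=w_{ij}$ for every $j\ne i$.
\end{proof}

\subsection{A Construction from Labeled Trees}\label{subsec:trees}

We need one matrix $U$ for which part~1 of Lemma~\ref{lem:realization} gives a positive gain against every set of $k$ candidates.
The positive entries will have the form $H-\ell(a,b)$, where $\ell$ is a directed distance, so that \eqref{eq:triangle} becomes a triangle inequality.
For each committee we will find an opponent $i$ and a radius $\rho$ such that:
\begin{itemize}
    \item $i$ is at distance $7$ from each member of the committee;
    \item each candidate in $K$ is within distance $\rho+5$ of each member; and
    \item each candidate in $J$ is at distance at least $\rho+13$ from $i$.
\end{itemize}
The second property requires shortcuts.
The shortcuts made for one opponent must not destroy the third property for another, and we ensure this by giving nearby opponents different radii.

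\paragraph{Candidates.}
Set
\[
    L=k^2+k+1,\qquad H=16L+5,\qquad g=3H,\qquad N=1+k+\cdots+k^g .
\]
Consider complete ordered $k$-ary trees of depth $g$, which have $N$ nodes.
Label each node with a \emph{name} in $\{1,\ldots,N\}$ and one of the $L$ \emph{radii} $8L,8(L+1),\ldots,8(2L-1)$.
The candidates are all labeled trees with the following two properties.
\begin{enumerate}
    \item[(T1)] The name of the root appears at no other node.
    \item[(T2)] The radius of each node differs from the radii of its children and grandchildren.
\end{enumerate}
Such trees exist, since labels can be chosen greedily from the leaves upward.

Write $b|_e$ for the tree $b$ truncated at depth $e$.
We say that $b$ \emph{occurs} in $a$ at a node of depth $e\ge1$ if the subtree of $a$ rooted at that node equals $b|_{g-e}$.
The \emph{path} of the occurrence leads from the root of $a$ to that node.
We use three facts.
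\begin{enumerate}
    \item[(O1)] No candidate occurs in itself. This follows from (T1).
    \item[(O2)] If $b$ occurs in $a$ at depth $e$ and $c$ occurs in $b$ at depth $e'$, with $e+e'\le g$, then $c$ occurs in $a$ at depth $e+e'$. Its labeled path is the concatenation of the two paths.
    \item[(O3)] For any candidates $j_1,\ldots,j_k$, there is a candidate $i$ in which all of them occur at depth $1$.
\end{enumerate}
For (O3), attach $j_1|_{g-1},\ldots,j_k|_{g-1}$ to a new root.
Its label must avoid at most $N-1$ names and at most $k+k^2<L$ radii.

\paragraph{Margins.}
The \emph{cost} of a downward path is the least total cost of a division into consecutive nonempty segments of the following kinds:
\begin{itemize}
    \item a \emph{single step}, of cost $7$;
    \item a \emph{long segment} with any number $e$ of steps, of cost $e+12$;
    \item a \emph{shortcut} with at most $\rho+1$ steps, of cost $\rho+5$, where $\rho$ is the radius of the segment's next-to-last node.
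\end{itemize}
Cost is subadditive under concatenation and is at least the number of steps.
Let $\ell(a,b)$ be the least cost of the path of an occurrence of $b$ in $a$, or $\infty$ if there is none.
Define
\[
    p(a,b)=(H-\ell(a,b))^+,
    \qquad
    U_{ab}=p(a,b)-p(b,a).
\]

\begin{lemma}\label{lem:triangle}
If $p(a,b)>0$, then $p(b,a)=0$.
Moreover, $U_{ab}+U_{bc}+U_{ca}\le H$ for all distinct $a,b,c$.
\end{lemma}

\begin{proof}
If $p(a,b)>0$, then $b$ occurs in $a$ at depth less than $H$.
Since $g=3H$, (O1) and (O2) show that the pairs with $p>0$ form no directed cycle of length two or three.
This proves the first claim.

The inequality is immediate if at most one term is positive.
Otherwise, we may rotate the candidates so that $U_{ab},U_{bc}>0$, and then $p(c,a)=0$.
By (O2) and subadditivity, $\ell(a,c)\le\ell(a,b)+\ell(b,c)$.
Thus $-U_{ca}=p(a,c)\ge U_{ab}+U_{bc}-H$.
\end{proof}

The next lemma shows that shortcuts do not interfere with the third property above.

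\begin{lemma}\label{lem:radius}
Suppose a downward path in a candidate ends at a node of radius $\rho$ and has at least $\rho+1$ steps.
Then its cost is at least $\rho+13$.
\end{lemma}

\begin{proof}
Suppose that some division has cost at most $\rho+12$.
Call the cost of a segment minus its number of steps its \emph{surplus}.
The total surplus is at most $11$.
A single step has surplus $6$, a long segment has surplus $12$, and a shortcut has surplus at least $4$.
Hence there are at most two segments, and neither is long.

There must be a shortcut, because the path has more than two steps.
There cannot be two, because they would cost at least $16L+10$, whereas $\rho+12\le16L+4$.
So the division consists of one shortcut and at most one single step.

Let $\rho'$ be the radius of the next-to-last node of the shortcut.
Counting steps gives $\rho+1\le\rho'+2$, and counting cost gives $\rho'+5\le\rho+12$.
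Both radii are multiples of $8$, so $\rho'=\rho$.
But this node is the parent or the grandparent of the last node of the path, contradicting (T2).
\end{proof}

\begin{lemma}\label{lem:opponent}
For every $S\subseteq C$ with $1\le|S|\le k$, the hypotheses of part~1 of Lemma~\ref{lem:realization} can be met with $u+\theta-H-\tau=1$.
\end{lemma}

\begin{proof}
By (O3), choose $i$ in which every member of $S$ occurs at depth $1$.
Let $\rho$ be the radius of the root of $i$.
Let $K$ consist of the candidates in which $i$ occurs at depth at most $\rho$, and let $J=C\setminus(K\cup\{i\})$.
By (O1) and (O2), $i\notin K$ and $S\subseteq J$.

For $j\in S$ we have $\ell(i,j)=7$, since no segment costs less.
If $a\in K$, then $j$ occurs in $a$ along a path of at most $\rho+1$ steps whose next-to-last node has radius $\rho$.
This path is a shortcut, so $\ell(a,j)\le\rho+5$.
If $b\in J$, every occurrence of $i$ in $b$ has depth at least $\rho+1$, so Lemma~\ref{lem:radius} gives $\ell(b,i)\ge\rho+13$.

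Take $u=H-7$, $\theta=H-\rho-5$, and $\tau=H-\rho-13\ge0$.
These distance bounds and Lemma~\ref{lem:triangle} give \eqref{eq:margins} and \eqref{eq:triangle}, and $u+\theta-H-\tau=1$.
\end{proof}

\subsection{Bounding the Rectangle Weight}\label{subsec:rectangles}

The number of candidates is exponential in $N$, but the rectangle weight is only polynomial in $N$ and $H$.
We state this in a form that also applies in Section~\ref{sec:bits}.

\begin{lemma}\label{lem:rectangles}
Let $C$ be a finite set of labeled complete ordered $k$-ary trees of depth $g$ with $N$ nodes, where $k\ge2$.
Suppose that $p(a,b)\in\{0,\ldots,H\}$ is determined by $a$ and the set of nodes at which $b$ occurs in $a$, and is zero when that set is empty.
Then $U_{ab}=p(a,b)-p(b,a)$ has rectangle weight at most $(NH)^{O(1)}$, with an absolute constant in the exponent.
\end{lemma}

\begin{proof}
A \emph{test} is a condition on $(a,b)$ of the form $b|_e\in\mathcal T(a)$ or $a|_e\in\mathcal T(b)$, where $e$ is fixed and every set $\mathcal T(\cdot)$ has at most $N^2$ elements.
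We first partition $C\times C$ into few cells on which $U$ is constant, each defined by at most four tests or negated tests.

Let $\mathcal A(a)$ be the set of all truncations of subtrees of $a$.
It has at most $N^2$ elements and is closed under truncation.
Let $f(a,b)$ be the largest $e\le g$ with $b|_e\in\mathcal A(a)$, or $-1$ if there is none.
An occurrence of $b$ in $a$ matches a truncation of $b$ of depth at most $f(a,b)$.
So, given $f(a,b)=e\ge0$, the value $p(a,b)$ is determined by $a$ and $b|_e$.
The event that $f(a,b)=e$ and $p(a,b)=z$ therefore has the form
\[
    b|_e\in\mathcal A_{e,z}(a)
    \quad\text{and}\quad
    b|_{e+1}\notin\mathcal A(a),
    \qquad\text{where }\mathcal A_{e,z}(a)\subseteq\mathcal A(a).
\]
For $e=-1$, only $z=0$ is possible and the first condition is omitted.
For $e=g$, the second is omitted.
Intersecting with the corresponding events for $(b,a)$ gives the partition, with $M\le((g+2)(H+1))^2$ cells.

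Let $\eta=1/(12HM)$ and let $\chi$ be the indicator of a cell.
We next decompose $\chi+\eta$.
For a test $b|_e\in\mathcal T(a)$, pad each $\mathcal T(a)$ with dummy symbols to size exactly $N^2$.
Let $\xi$ be a uniformly random map from the finitely many trees and dummy symbols to $\{1,\ldots,Q\}$, where $Q=16N^2/\eta$.
Let $Z$ indicate that $\xi(b|_e)\in\xi(\mathcal T(a))$.
If the test holds, then $Z=1$.
Otherwise $Z=1$ with probability exactly
\[
    \delta=1-(1-1/Q)^{N^2}\le\eta/16 .
\]
Thus $Y=(Z-\delta)/(1-\delta)$ is an unbiased estimate of the indicator of the test, and $1-Y$ is one for its negation.
Both lie in $[-\eta/8,2]$.
For fixed $\xi$, they are constant on each part of a partition into at most $2Q$ rectangles, indexed by the value of $\xi(b|_e)$ and by whether that value lies in $\xi(\mathcal T(a))$.
Tests with $a$ and $b$ exchanged are treated in the same way.

Use independent maps for the tests defining the cell, and multiply their estimates.
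The product has expectation $\chi$, lies in $[-\eta,16]$, and is constant on each part of a partition into at most $(2Q)^4$ rectangles.
Adding $\eta$ and averaging over the maps expresses $\chi+\eta$ as a nonnegative rational combination of rectangles of total weight at most $17(2Q)^4$.

Finally, let $\phi_\chi\in[\frac14,3H]$ be the value of $\Phi(U)$ on the cell $\chi$.
Then
\[
    \Phi(U)=\sum_\chi\bigl(\phi_\chi-\tfrac14\bigr)(\chi+\eta)
    +\Bigl(\tfrac14-\eta\sum_\chi\bigl(\phi_\chi-\tfrac14\bigr)\Bigr).
\]
By the choice of $\eta$, the last term is a nonnegative multiple of the full rectangle.
The total weight is at most $51HM(2Q)^4+1=(NH)^{O(1)}$.
\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In the construction, $H=O(k^2)$ and $N=2^{O(k^2\log k)}$.
There are at most $(LN)^N=2^{2^{O(k^2\log k)}}$ candidates.
By Lemma~\ref{lem:rectangles}, we can apply Lemma~\ref{lem:realization} with $\gamma=2^{-O(k^2\log k)}$.
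The tournament $w_{ab}=\frac12+\gamma U_{ab}$ is now fixed.

Let $S$ be the committee that a deterministic C2 rule returns on this tournament.
Lemmas~\ref{lem:realization} and~\ref{lem:opponent} give a finite profile inducing it, a consistent pseudo-metric, and a candidate $i$ with $0<\SC(i)\le1$ and $\SC(S)\ge3\,\SC(i)+\gamma/2$.
The distortion is therefore at least $3+\gamma/2$.

For larger $m$, add candidates that all voters rank last in a fixed order, and give them the value $x=2$ in \eqref{eq:biased}.
The distances to the original candidates do not change, and no voter is closer to a new candidate than to an original one.
Apply the argument to a nonempty set of at most $k$ original candidates that contains all original members of the committee.
\end{proof}

Solving for $k$ gives the two necessary committee sizes stated in the introduction.

\section{The Number of Random Bits}\label{sec:bits}

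A single-winner C2 rule that uses at most $r$ fair bits in every execution chooses uniformly from a list of $2^r$ candidates, possibly with repetitions.
Corollary~\ref{cor:support} already shows that its distortion exceeds $3$.
Trees of constant depth give the correct order of the exponent.

\begin{theorem}\label{thm:bits}
Over all numbers of candidates, the optimal distortion of single-winner C2 rules using at most $r\ge1$ fair random bits is at least $3+2^{-O(r)}$ and at most $3+O(2^{-r/4})$.
\end{theorem}

\begin{proof}
\emph{Lower bound.}
Let $k=2^r$.
The candidates are the complete ordered $k$-ary trees of depth $g=6$ in which each of the $N$ nodes has a name in $\{1,\ldots,N\}$ and a \emph{type} in $\{1,2,3\}$, subject only to (T1).
The type of a candidate is that of its root.
Facts (O1)--(O3) still hold, and in (O3) the type of $i$ is arbitrary.

Set $\mu_1=4k$, $\mu_2=4k+1$, and $\mu_3=H=6k$.
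For $b$ of type $e$, let $p(a,b)=\mu_e$ if $b$ occurs in $a$ along a path whose sequence of types is one of
\[
    11,\quad12,\quad21,\quad22,\quad23,\quad31,\quad231,\quad1231,\quad2231,
\]
and let $p(a,b)=0$ otherwise.
By (O1) and (O2), $p(a,b)$ and $p(b,a)$ are never both positive.
Let $U_{ab}=p(a,b)-p(b,a)$.
Since $N=O(k^6)$, Lemmas~\ref{lem:realization} and~\ref{lem:rectangles} apply with $\gamma=k^{-O(1)}$.

Consider the rule's list of $k$ candidates for the resulting tournament.
Choose $i$ in which all of them occur at depth $1$, with the type of $i$ specified below.
If $i$ has type $e$, then $U_{bi}\le\mu_e$ for all $b$.

If the list contains a candidate of type $3$, give $i$ type $2$.
The average of $U_{ij}$ over the list is at least $4k+2=\mu_2+1$.
If the list contains type $2$ but not type $3$, give $i$ type $1$.
The average is then at least $\mu_1+1/k$.
In both cases, part~2 of Lemma~\ref{lem:realization} gives distortion at least $3+\gamma/k$.

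Otherwise, the set $S$ of listed candidates contains only type $1$.
Give $i$ type $3$.
Let $K$ consist of the candidates in which $i$ occurs along $23$, $123$, or $223$, and let $J=C\setminus(K\cup\{i\})$.
As before, $i\notin K$ and $S\subseteq J$.
The last four sequences in the definition of $p$ give $U_{ij}=U_{aj}=4k$ for $a\in K$ and $j\in S$.
The only listed sequence ending in $3$ is $23$, so $U_{bi}\le0$ for $b\in J$.
Thus \eqref{eq:margins} holds with $u=\theta=4k$ and $\tau=0$.

To check \eqref{eq:triangle} for $a\in K$ and $b\in J$, we need only consider the cases in which two terms are positive.
\begin{itemize}
    \item If $U_{ba},U_{ai}>0$, then $i$ occurs in $b$ along $123$ or $223$, contrary to $b\in J$.
    \item If $U_{ib},U_{ba}>0$, then $i$ occurs in itself at depth at most $1+3+2$, contrary to (O1).
    \item If $U_{ai},U_{ib}>0$, then $b$ occurs in $a$ along $231$. Hence $U_{ba}=-U_{ib}$, and the sum is $U_{ai}=H$.
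\end{itemize}
Part~1 of Lemma~\ref{lem:realization} gives distortion at least $3+\gamma(2k-\frac12)$.
In every case the distortion is at least $3+k^{-O(1)}=3+2^{-O(r)}$.

\smallskip\noindent\emph{Upper bound.}
We use the sampling rule of Cai et al.~\cite{cgrw} and derive an explicit rate from the cut argument of \cite{crww}.
Extend $w$ bilinearly to distributions over candidates.
A \emph{maximal lottery} is a distribution $q^*$ with $w_{aq^*}\le\frac12$ for all $a$.
We need two known facts.
First, there is a list of $k=2^r$ candidates from its support whose uniform distribution $q$ satisfies $w_{aq}\le\frac12+\delta$ for all $a$, where $\delta=O(k^{-1/2})$ \cite[Theorem~1 and its proof]{crw}.
Second, every candidate in its support has distortion at most $4+\sqrt{17}<9$ \cite[Section~4]{cgrw}.
Such a list can be chosen from $W$ alone.

Let $i$ be optimal and use the notation of Lemma~\ref{lem:cuts}.
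Each listed $j$ has $d(i,j)\le\SC(i)+\SC(j)\le10\,\SC(i)$.
Hence $y=q(C\setminus I_t)$ is zero for $t\ge10\,\SC(i)$.
When $y>0$, let $q_0$ and $q_1$ be $q$ conditioned on $I_t$ and on its complement, taking $q_0$ to be the point mass on $i$ if $y=1$.
Put $z=w_{q_0q_1}$.

From $w_{q_0q}=\frac{1-y}2+yz\le\frac12+\delta$ we obtain $z\le\frac12+\delta/y$.
Transitivity of the rankings gives $w_{iq_1}\le w_{iq_0}+z$, and so
\[
    1-\beta(t)\le w_{iq_1}\le w_{iq}+(1-y)z\le\tfrac12+\delta+(1-y)z .
\]
Thus $yz-\beta(t)\le\min\{y,\,2\delta/y\}\le\sqrt{2\delta}$.
Averaging Lemma~\ref{lem:cuts} over the listed candidates gives
\[
    \mathbb E_{j\sim q}[\SC(j)]-\SC(i)
    \le\int_{\{t\ge0:\,y>0\}}yz\,dt
    \le\bigl(2+10\sqrt{2\delta}\bigr)\SC(i).
\]
The distortion is at most $3+O(k^{-1/4})$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A rule that sees only the weighted tournament cannot attain distortion $3$ with a bounded lottery, shortlist, or committee.
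For committees with the nearest-member cost, the required size is polynomial in $\log\log m$.
For a single winner, $\Theta(\log(1/\varepsilon))$ fair bits are necessary and sufficient to come within $\varepsilon$ of $3$.

Several questions remain.
Our two bounds on the committee size differ roughly quadratically, and the factor $k^2$ in the lower bound comes from the grandchildren in condition (T2).
For lotteries over $k$ candidates with arbitrary probabilities, we only know that the optimal excess over $3$ lies between $2^{-O(k^2\log k)}$ and $k^{-\Omega(1)}$, because Theorem~\ref{thm:upper} does not bound the cost of individual committee members.
Finally, our constructions use general pseudo-metrics, and we do not know whether the obstacle persists in Euclidean space.

\begin{thebibliography}{99}

\bibitem{ahlnvw}
Y.~Anbalagan, H.~Huang, S.~Lovett, S.~Norin, A.~Vetta, and H.~Wu.
Large supports are required for well-supported Nash equilibria.
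In \emph{APPROX}, 2015.

\bibitem{abeps}
E.~Anshelevich, O.~Bhardwaj, E.~Elkind, J.~Postl, and P.~Skowron.
Approximating optimal social choice under metric preferences.
\emph{Artificial Intelligence}, 264:27--51, 2018.

\bibitem{bicriteria}
K.~Banihashem, D.~Chakraborty, S.~Chashm Jahan, I.~Gholami, M.~Hajiaghayi, M.~Mahdavi, and M.~Springer.
Bi-criteria metric distortion.
In \emph{ICLR}, 2026.

\bibitem{bct}
R.~Bourneuf, P.~Charbit, and S.~Thomass\'e.
A dense neighborhood lemma, with applications to domination and chromatic number.
arXiv:2504.02992, 2025.

\bibitem{cgrw}
Z.~Cai, D.~D.~Gao, P.~Ramakrishnan, and K.~Wang.
Distortion of metric voting with bounded randomness.
arXiv:2602.08871, 2026.

\bibitem{cr}
M.~Charikar and P.~Ramakrishnan.
Metric distortion bounds for randomized social choice.
In \emph{SODA}, 2022.

\bibitem{crtw}
M.~Charikar, P.~Ramakrishnan, Z.~Tan, and K.~Wang.
Metric distortion for tournament voting and beyond.
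In \emph{EC}, 2025. arXiv:2505.13630.

\bibitem{crw}
M.~Charikar, P.~Ramakrishnan, and K.~Wang.
Approximately dominating sets in elections.
arXiv:2504.20372, 2025.

\bibitem{crww}
M.~Charikar, P.~Ramakrishnan, K.~Wang, and H.~Wu.
Breaking the metric voting distortion barrier.
\emph{Journal of the ACM}, 71(6), 2024.

\bibitem{erdos}
P.~Erd\H{o}s.
On a problem in graph theory.
\emph{The Mathematical Gazette}, 47:220--223, 1963.

\bibitem{ghs}
V.~Gkatzelis, D.~Halpern, and N.~Shah.
Resolving the optimal metric distortion conjecture.
In \emph{FOCS}, 2020.

\bibitem{gkm}
A.~Goel, A.~K.~Krishnaswamy, and K.~Munagala.
Metric distortion of social choice rules: Lower bounds and fairness properties.
In \emph{EC}, 2017.

\bibitem{jp}
J.~Jia and B.~Peng.
Robust lottery compression for metric voting: A transfer principle for bounded randomness.
arXiv:2608.26854, 2026.

\bibitem{kk}
F.~E.~Kizilkaya and D.~Kempe.
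Plurality Veto: A simple voting rule achieving optimal metric distortion.
In \emph{IJCAI}, 2022.

\bibitem{lw}
J.~Lin and C.~Wang.
Improved metric distortion bounds for deterministic weighted-tournament voting rules.
arXiv:2608.15247, 2026.

\bibitem{mcgarvey}
D.~C.~McGarvey.
A theorem on the construction of voting paradoxes.
\emph{Econometrica}, 21:608--610, 1953.

\bibitem{miller}
N.~R.~Miller.
A new solution set for tournaments and majority voting.
\emph{American Journal of Political Science}, 24:68--96, 1980.

\bibitem{mw}
K.~Munagala and K.~Wang.
Improved metric distortion for deterministic social choice rules.
In \emph{EC}, 2019.

\bibitem{peters}
J.~Peters.
Two observations on metric distortion and Condorcet winning sets.
arXiv:2606.14144, 2026.

\bibitem{ss}
M.~Seddighin and S.~Seddighin.
Beating metric distortion 3 by randomizing over two candidates.
arXiv:2611.39974, 2026.

\end{thebibliography}

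\end{document}
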